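\documentclass[letterpaper]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage[inline]{enumitem}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Aex}{A_{\mathrm{e}}}
\newcommand{\Bex}{B_{\mathrm{e}}}
\newcommand{\xex}{x_{\mathrm{e}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

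\title{Derivative-free data-driven stabilization\\ of continuous-time linear systems\\ of unknown order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a derivative-free procedure that computes a stabilizing output feedback controller from one input-output trajectory of a continuous-time linear time-invariant system, with no knowledge of its order and no bound on it.
The procedure applies to every stabilizable and detectable system, provided that the data are exact or that their errors obey a known bound that is small enough for the system and the experiment.
One input serves all systems with $m$ inputs: a piecewise constant signal with $m$ linearly independent jumps, on an interval of any length.
For exact data, all the inputs with this property are characterized.
On a class of well-conditioned systems of dimension $h$, and over a fixed horizon, the procedure tolerates errors of size $c^{-h}/(2h)!$, where $c$ does not depend on $h$.
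On the same class, no method for designing linear time-invariant controllers tolerates errors of size $c^{h}/(2h)!$, even if it knows $h$ and may use any input of unit energy.
\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to remove two hypotheses from the output feedback design of Possieri~\cite{possieri}, both of which are left there as open problems.
That design stabilizes a continuous-time linear time-invariant (LTI) plant with $m$ inputs and $p$ outputs if the plant is minimal, its observability index $\ell$ is known, and its dimension is $h=p\ell$.
Here, the data are passed through a chain of first-order filters whose length is selected from the data.
As in~\cite{possieri}, the filter transients are annihilated, and the gain comes from a linear matrix inequality (LMI).
The plant only needs to be stabilizable and detectable, which is necessary for a stabilizing controller to exist.

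Several works address one of the two hypotheses, or both.
The filter-based designs of \cite{bosso1,bosso2} cover plants with a uniform observability index, which \cite{bosso2} estimates from informative data.
Gao et al.~\cite{gao} treat all minimal plants of known dimension, under a condition that involves an unknown reachable subspace, and ask how to dispense with the dimension.
Chen et al.~\cite{chen} treat stabilizable and observable plants of known dimension, with a controller of order $(m+1)h$.
Closest to the present paper, Xie et al.~\cite{xie} treat minimal plants and read $h$ off the rank of exact filtered data, if the input is smooth and persistently exciting of an order that grows with $h$.
Ghadieh and Broucke~\cite{ghadieh} identify stable single-input single-output plants without a bound on $h$, by repeating the experiment with richer and richer multisines.
Noisy data are treated in \cite{bosso3}, for $h=p\ell$ and known $\ell$, and in \cite{wakaiki}, for autoregressive models.
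The present paper goes beyond these works in the following respects:
\begin{enumerate*}[label=(\roman*)]
\item one experiment with $m$ jumps suffices for all stabilizable and detectable plants of all dimensions, with no nonresonance condition, and the controller has order $m\ell$ instead of the $(m+p)\ell$ of~\cite{possieri} (Theorem~\ref{thm:main});
\item sufficiently small errors in both the input and the output data are allowed, for arbitrary observability indices, and only a bound on the errors has to be known (Theorems~\ref{thm:cert} and~\ref{thm:main});
\item a necessary and sufficient condition is given for exact data to determine a stabilizing LTI controller when no bound on the order is available (Theorem~\ref{thm:iff});
\item on a class of well-conditioned plants, the logarithm of the tolerated error is $-2h\log h+O(h)$, and no other design of LTI controllers improves the leading term for fixed horizon and input energy (Theorem~\ref{thm:rate}).
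\end{enumerate*}

Several ingredients are borrowed.
Estimating an order from ranks of data matrices is classical~\cite{moonen}, and the stopping rule below is akin to that of~\cite{ghadieh}.
Rank-deficient nonminimal states are compressed in \cite{alsalti,gao,xie}.
The LMI is of the S-procedure type used in \cite{slemma,bosso3}.
The notion of excitation is a distributional version of that in~\cite{rapisarda}; quantitative and converse results in discrete time are in~\cite{coulson,shakouri}.
Discontinuous inputs are known to yield identifiability, even for delay systems~\cite{orlov}.
Lower bounds based on two plants that cannot be stabilized together appear in~\cite{tsiamis,zeng}.

\subsubsection*{Notation}
The symbol $\col(\cdot)$ stacks its arguments vertically, $\He(M)=M+M^\top$, and $e_i$ is the $i$th standard basis vector.
The $j$th largest singular value of $M$ is $\sigma_j(M)$.
The Euclidean norm is $|\cdot|$; for a polynomial $g$ with vector coefficients, $|g|$ is the Euclidean norm of the list of all its coefficients.
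The symbol $\|\cdot\|$ is the operator norm for matrices and operators, and the $L^2(0,T)$ norm for signals.
Derivatives of signals are distributions on the open interval $(0,T)$, and they are used only in the analysis.
Plants and controllers are finite-dimensional, proper, and LTI.
A controller \emph{stabilizes} a plant if their interconnection is well posed and its state matrix is Hurwitz.

\section{A data-driven approach to output feedback synthesis with unknown order}\label{sec:algorithm}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0,
\end{equation}
with $x(t)\in\R^d$, $u(t)\in\R^m$, and $y(t)\in\R^p$.
Its matrices, its initial state, and its dimension $d\geq0$ are unknown.
Let $q=m+p$ and fix any $T>0$ and $\beta>0$.
A \emph{trajectory} is a signal $w=\col(u,y)$ on $[0,T]$, with $u\in L^2$, that satisfies~\eqref{eq:plant} for some $x_0$.
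Define the filter
\[
(Ff)(t)=\beta\int_0^t\me^{-\beta(t-\tau)}f(\tau)\,\D\tau,
\]
for which $\|F\|\leq1$.
The data are a signal $\tilde w\in L^2$ and a number $\eps\geq0$ such that the true trajectory satisfies
\begin{equation}\label{eq:noise}
\|F(\tilde w-w)\|\leq\eps .
\end{equation}
This holds, in particular, if $\|\tilde w-w\|\leq\eps$.
The dataset of~\cite{possieri} corresponds to $\eps=0$.
Any plant that has a trajectory satisfying~\eqref{eq:noise} is called \emph{consistent} with the data.

Let $\mE_k$ be the span of the functions $t^j\me^{-\beta t}$, $0\leq j<k$.
Let $W_k$ be the orthogonal projector of $L^2(0,T)$ onto $\mE_k^\perp$, applied entrywise; it takes the place of the matrix $W_N$ of~\cite{possieri}.
For a vector signal $f$, define
\begin{subequations}\label{eq:gram}
\begin{align}
\xi_k[f]&=\col(Ff,F^2f,\dots,F^kf),\\
G_k[f]&=\frac1k\int_0^T(W_k\xi_k[f])(W_k\xi_k[f])^\top\D t .
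\end{align}
\end{subequations}
For a matrix $S$ with $qn$ columns, define
\[
E(S)=\begin{bmatrix}[\,S\;\;0\,]-[\,0\;\;S\,]\\ [\,0\;\;S\,]\\ [\,I_m\;\;0\,]\end{bmatrix},\quad
\mL(P,Y)=\begin{bmatrix}0&P&Y^\top\\P&0&0\\Y&0&0\end{bmatrix},
\]
where the zero blocks are such that $E(S)$ has $q(n+1)$ columns.
The design is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[htb!]
\caption{Stabilization without knowledge of the order}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE data $\tilde w$, error bound $\eps\geq0$, parameter $\beta>0$
\ENSURE an integer $\hat h$, and a controller or a \textbf{failure}
\STATE set $\hat h=0$ and $k=0$
\WHILE{$k\leq\hat h$}
\STATE increase $k$ by one and compute $G_k[\tilde w]$
\STATE let $r_k$ be the number of its eigenvalues larger than $\eps^2$
\STATE replace $\hat h$ with $\max\{\hat h,r_k-mk\}$
\ENDWHILE
\IF{$\hat h=0$}
\RETURN the controller $u=0$
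\ENDIF
\FOR{$n=1,\dots,\hat h$ such that $r_n=mn+\hat h$}
\STATE let the rows of $S\in\R^{r_n\times qn}$ be orthonormal eigenvectors of $G_n[\tilde w]$ for the eigenvalues larger than $\eps^2$
\STATE look for $P=P^\top\succ0$ and $Y\in\R^{m\times r_n}$ such that
\begin{equation}\label{eq:LMI}
E(S)(G_{n+1}[\tilde w]-\eps^2I)E(S)^\top+\mL(P,Y)\succ0
\end{equation}
\IF{a solution exists}
\STATE let $[\,K_1\;\cdots\;K_n\,]=YP^{-1}S$, with $K_i\in\R^{m\times q}$
\RETURN the controller $u=\zeta_1$, where $\zeta_{n+1}=0$ and, for $i=1,\dots,n$,
\begin{equation}\label{eq:ctrl}
\dot\zeta_i=\beta\bigl(\zeta_{i+1}-\zeta_i+K_i\,\col(\zeta_1,y)\bigr)
\end{equation}
\ENDIF
\ENDFOR
\STATE \textbf{failure}
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:general} proves that Algorithm~\ref{alg:main} is correct, and Section~\ref{sec:optimal} shows how far its requirements are necessary.
All statements hold for every choice of $S$ and of the solution to~\eqref{eq:LMI}, and they assume exact arithmetic.

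\section{The general multi-input multi-output case}\label{sec:general}

Section~\ref{sec:model} relates the matrices~\eqref{eq:gram} to the plant and shows which inputs make them informative.
Section~\ref{sec:synthesis} uses these relations to analyze the LMI.

\subsection{Data-driven modeling without the order}\label{sec:model}

Let $\partial=1+\beta^{-1}\frac{\D}{\D t}$ and $J_kf=\col(\partial^{k-1}f,\dots,\partial f,f)$.
Then $\partial Ff=f$ and $\partial^k\xi_k[f]=J_kf$, and the kernel of $\partial^k$ is $\mE_k$.
Since $k\,a^\top G_k[f]a$ is the squared distance from $a^\top\xi_k[f]$ to $\mE_k$,
\begin{equation}\label{eq:kernel}
a^\top G_k[f]a=0\iff a^\top J_kf=0 .
\end{equation}

With $\bar A=I+A/\beta$ and $\bar B=B/\beta$, the state equation reads $\partial x=\bar Ax+\bar Bu$.
Applying $\partial$ repeatedly to $y$ gives
\begin{equation}\label{eq:jet}
J_kw=M_k\,\col(x,J_ku),
\end{equation}
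where, up to permutations of rows and columns,
\begin{equation}\label{eq:M}
M_k=\begin{bmatrix}I_{mk}&0\\ \mT_k&I_{pk}\end{bmatrix}\begin{bmatrix}I_{mk}&0\\0&O_k\end{bmatrix}.
\end{equation}
Here $O_k=\col(C,C\bar A,\dots,C\bar A^{k-1})$, and $\mT_k$ is the block lower triangular Toeplitz matrix with first block column $\col(D,C\bar B,\dots,C\bar A^{k-2}\bar B)$.
For an observable plant, the \emph{observability index} $\ell$ is the least $k$ such that $O_k$ has full column rank, with $\ell=0$ if $d=0$.
The ranks of the $O_k$ increase strictly up to $k=\ell$, and they do not change if $\bar A$ is replaced with $A$.

The first lemma explains the threshold $\eps^2$ in Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:noise}
Let $w$ be a trajectory of~\eqref{eq:plant} that satisfies~\eqref{eq:noise}. For all $k\geq1$ and $a\in\R^{qk}$,
\begin{gather}
\bigl|(a^\top G_k[\tilde w]a)^{1/2}-(a^\top G_k[w]a)^{1/2}\bigr|\leq\eps|a|,\label{eq:pert}\\
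a^\top M_k=0\implies a^\top G_k[\tilde w]a\leq\eps^2|a|^2.\label{eq:small}
\end{gather}
Consequently, $r_k\leq\rank(M_k)=mk+\rank(O_k)$.
\end{lemma}
\begin{proof}
Since $\|F\|\leq1$, one has $\|\xi_k[\tilde w-w]\|\leq\sqrt k\,\eps$, and~\eqref{eq:pert} follows from the triangle inequality.
If $a^\top M_k=0$, then $a^\top G_k[w]a=0$ by~\eqref{eq:kernel} and~\eqref{eq:jet}, which gives~\eqref{eq:small}.
The bound on $r_k$ follows from the min-max principle.
\end{proof}

A lower bound on $G_k[w]$ requires excitation. Define
\[
\alpha_k(u)=\lambda_{\min}(G_k[u])^{1/2}.
\]
The input is \emph{exciting of order $k$} if $\alpha_k(u)>0$, and \emph{fully exciting} if this holds for all $k$.
By~\eqref{eq:kernel}, $u$ is exciting of order $k$ if and only if $g(\frac{\D}{\D t})u\neq0$ for each nonzero polynomial row vector $g$ of degree less than $k$.
Thus, these properties do not depend on $\beta$.
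Moreover,
\begin{equation}\label{eq:mono}
\alpha_{k+1}(u)\leq\alpha_k(u),
\end{equation}
because $\col(0,a)^\top\xi_{k+1}[u]=F(a^\top\xi_k[u])$, $F\mE_k\subset\mE_{k+1}$, and $\|F\|\leq1$.
The next lemma is proved in Appendix~\ref{app:exc}.

\begin{lemma}\label{lem:exc}
Let $d\geq1$, let the pair $(A,[\,B\;\;x_0\,])$ be reachable, and let $u$ be exciting of order $d+k$. Then there is $\kappa>0$ such that
\begin{equation}\label{eq:exc}
G_k[w]\succeq\kappa^2M_kM_k^\top .
\end{equation}
If $(A,B)$ is reachable, one can take $\kappa=\rho_k\,\alpha_{d+k}(u)$, where $\rho_k>0$ depends only on $A$, $B$, $\beta$, and $k$.
\end{lemma}

Since $d$ is unknown, a fully exciting input is called for.
A finite sum of sinusoids is never fully exciting.
The following proposition, proved in Appendix~\ref{app:jumps}, shows that $m$ jumps are enough.

\begin{proposition}\label{prop:jumps}
Let $u$ be piecewise constant, with finitely many jumps $u(\tau^+)-u(\tau^-)$ at times $\tau\in(0,T)$.
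If the jumps span $\R^m$, then there is $c>1$, depending only on $u$, $T$, and $\beta$, such that
\[
\alpha_k(u)\geq c^{-k}/k!\qquad\text{for all }k\geq1 .
\]
Otherwise, $u$ is not exciting of order $2$.
\end{proposition}

For instance, one may apply a unit step to the $i$th input at time $iT/(m+1)$, $i=1,\dots,m$.
No input has a better factorial rate, since Young's inequality gives $\alpha_k(u)\leq\|F^ku\|\leq(\beta T)^k\|u\|/k!$ for every $u$.

\begin{remark}\label{rem:loop}
The experiment may be run in closed loop.
Let $u$ be the sum of a fully exciting signal $v$ and the output of a controller driven by $y$.
Then $v$ is the output of an LTI system driven by $u$, so $\pi(\partial)v=H(\partial)u$ for a scalar polynomial $\pi\neq0$ and an $m\times m$ polynomial matrix $H$.
Suppose that $g(\partial)u=0$ with $g\neq0$.
The $m+1$ rows of $\col(H,g)$ are dependent, so $bH$ is a polynomial multiple of $g$ for some polynomial row $b\neq0$.
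Then $\pi(\partial)b(\partial)v=0$, a contradiction.
Hence $u$ is fully exciting.
\end{remark}

It remains to identify the system that the LMI stabilizes.
Given $n\geq1$, let $\xex=\col(x,J_nu)$. Then
\begin{equation}\label{eq:ext}
\beta^{-1}\dot x_{\mathrm e}=\Aex\xex+\Bex\partial^nu,
\end{equation}
where $\Bex\nu=\col(0,\nu,0,\dots,0)$, and $I+\Aex$ maps $\col(x,u_{n-1},\dots,u_0)$ to $\col(\bar Ax+\bar Bu_0,0,u_{n-1},\dots,u_1)$.
Thus, for $j\geq1$ and up to a permutation of rows,
\begin{multline}\label{eq:reach}
[\,\Bex\;\;(I+\Aex)\Bex\;\cdots\;(I+\Aex)^{n+j-1}\Bex\,]\\
=\diag\bigl(I_{mn},[\,\bar B\;\cdots\;\bar A^{j-1}\bar B\,]\bigr).
\end{multline}
The unreachable eigenvalues of $(\Aex,\Bex)$ are therefore those of $(A,B)$ divided by $\beta$.
In particular, $(\Aex,\Bex)$ is stabilizable whenever $(A,B)$ is.

If $SM_n=I$, then $E(S)J_{n+1}w=\col(\beta^{-1}\dot x_{\mathrm e},\xex,\partial^nu)$.
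Along smooth trajectories, $x(t)$ and $J_{n+1}u(t)$ can take arbitrary values at a given time.
Hence, up to a permutation of columns,
\begin{equation}\label{eq:Z}
SM_n=I\implies E(S)M_{n+1}=Z:=\begin{bmatrix}\Aex&\Bex\\I&0\\0&I_m\end{bmatrix}.
\end{equation}

\subsection{Data-driven synthesis of a stabilizing controller}\label{sec:synthesis}

For any invertible $R$, the substitution
\begin{equation}\label{eq:congr}
(S,P,Y)\mapsto(RS,\;RPR^\top,\;YR^\top)
\end{equation}
acts on~\eqref{eq:LMI} as a congruence by $\diag(R,R,I_m)$ and leaves $YP^{-1}S$ unchanged.
This leads to a guarantee that holds for every input and every error level.

\begin{theorem}\label{thm:cert}
Suppose that some plant is consistent with the data.
Then Algorithm~\ref{alg:main} terminates, and every consistent plant has dimension at least $\hat h$.
If a controller is returned, it stabilizes every consistent plant of dimension $\hat h$.
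\end{theorem}
\begin{proof}
Take a consistent plant of dimension $d$.
By Lemma~\ref{lem:noise}, $r_k-mk\leq d$ for all $k$.
Hence $\hat h\leq d$, and the first loop ends after at most $d+1$ passes.

If $d=\hat h=0$, there is no state to stabilize.
Let $d=\hat h\geq1$, and let a controller be returned at the index $n$.
The matrix $SM_n$ is square.
If $b^\top SM_n=0$, then $a=S^\top b$ satisfies $a^\top G_n[\tilde w]a\leq\eps^2|a|^2$ by~\eqref{eq:small}, and the choice of $S$ forces $b=0$.
So $SM_n$ is invertible, and by~\eqref{eq:congr} one may assume $SM_n=I$.

Let $\Xi=[\,I\;\;{-\Aex}\;\;{-\Bex}\,]$.
By~\eqref{eq:Z}, $\Xi E(S)M_{n+1}=0$, so~\eqref{eq:small} gives
\[
\Xi E(S)(G_{n+1}[\tilde w]-\eps^2I)E(S)^\top\Xi^\top\preceq0 .
\]
By~\eqref{eq:LMI}, it follows that $0\prec\Xi\mL(P,Y)\Xi^\top=-\He(\Aex P+\Bex Y)$.
Thus $\Aex+\Bex K$ is Hurwitz for $K=YP^{-1}$.

The controller~\eqref{eq:ctrl} is strictly proper, so the loop is well posed.
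Along its solutions, $\partial\zeta_i=\zeta_{i+1}+K_iw$, and therefore
\begin{equation}\label{eq:law}
\partial^nu=\sum_{i=1}^nK_i\partial^{n-i}w=KSJ_nw=K\xex .
\end{equation}
By~\eqref{eq:ext}, $\xex$ tends to zero, and so do $x$ and $w$.
The $\zeta_i$ are the states of a stable filter driven by $w$, so they tend to zero as well.
\end{proof}

The next lemma, proved in Appendix~\ref{app:feas}, gives an explicit error level below which the dimension is found and the LMI is feasible.

\begin{lemma}\label{lem:feas}
Let $w$ be a trajectory, satisfying~\eqref{eq:noise}, of an observable plant of dimension $h\geq1$ and observability index $\ell$.
Let $\ell\leq n\leq h$, and let $\kappa>0$, $\mu\in(0,1]$, $P_0=P_0^\top\succ0$, and $Y_0$ be such that
\begin{enumerate}[label=(\alph*)]
\item inequality~\eqref{eq:exc} holds for $k=1,\dots,n+1$;
\item $\sigma_{mk+k}(M_k)\geq\mu$ for $1\leq k<n$, and $\sigma_{mn+h}(M_n)\geq\mu$;
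\item $\He(\Aex P_0+\Bex Y_0)\preceq-I$.
\end{enumerate}
Define $\gamma\in(0,1)$ by
\[
\gamma^{-2}=2\bigl(1+4\|\col(P_0,Y_0)\|^2\bigr)\bigl(1+\|[\,\Aex\;\;\Bex\,]\|\bigr)^2 .
\]
If $\eps\leq\gamma\mu\kappa/6$, then Algorithm~\ref{alg:main} finds $\hat h=h$ and returns a controller at one of the indices $\ell,\dots,n$.
\end{lemma}

The only hypothesis on the plant is the following one.

\begin{assumption}\label{ass:sd}
The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.
\end{assumption}

Let $\mathcal X$ be the reachable subspace of $(A,[\,B\;\;x_0\,])$, and let $\mathcal N$ be its intersection with the unobservable subspace.
The plant that~\eqref{eq:plant} induces on $\mathcal X/\mathcal N$ is called the \emph{visible part}.
It has the same trajectory $w$, it is observable, and it satisfies the reachability hypothesis of Lemma~\ref{lem:exc}.
A minimal plant coincides with its visible part.
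The main result, proved in Appendix~\ref{app:main}, can now be stated.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sd} hold, let $x_0$ be arbitrary, and let $h$ and $\ell$ be the dimension and the observability index of the visible part.
Let $u$ be exciting of order $h+\ell+1$, as is any piecewise constant input whose finitely many jumps span $\R^m$.
Then there is $\eps^\star>0$ such that, for all $\eps\in[0,\eps^\star]$ and all $\tilde w$ satisfying~\eqref{eq:noise}, Algorithm~\ref{alg:main} returns $\hat h=h$ and a controller of order $m\ell$ that stabilizes~\eqref{eq:plant}. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $(A,B)$ is reachable, one can take $\eps^\star=\rho\,\alpha_{h+\ell+1}(u)$, where $\rho>0$ depends on the plant and on $\beta$, but not on $x_0$, $u$, or $T$;
\item if $\eps=0$ and $h\geq1$, every $K$ for which~\eqref{eq:ctrl}, with $n=\ell$ and $[\,K_1\;\cdots\;K_\ell\,]=KS$, is stabilizing equals $YP^{-1}$ for some solution to~\eqref{eq:LMI}.
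\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} covers all the plants and experiments of \cite[Props.~1 and~1']{possieri}, because the increments of a sequence that is persistently exciting of order at least $2$ span $\R^m$.
Those experiments need at least $2(m+1)((m+p)\ell+m)$ input values, together with spectral conditions on the filters and on the sampling time.
Here $m+1$ values are enough.
On the other hand, \cite{possieri} uses finitely many samples of the filtered signals, whereas~\eqref{eq:gram} integrates them.
\end{remark}

Since~\eqref{eq:noise} measures the error after filtering, noisy samples of the output itself can also be used.
In that case, not even the noise level has to be known.

\begin{corollary}\label{cor:samples}
Let Assumption~\ref{ass:sd} hold, and let $u$ be a known piecewise constant input whose finitely many jumps span $\R^m$.
Suppose that only the values $y(iT/N)+v_i$, $0\leq i<N$, are available, where the $v_i$ are uncorrelated and have zero mean and variances bounded independently of $i$ and $N$.
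Let $\tilde y$ be the zero-order hold of these values.
Then, for fixed plant, $x_0$, and $u$, Algorithm~\ref{alg:main} with $\tilde w=\col(u,\tilde y)$ and $\eps=N^{-1/4}$ returns a stabilizing controller with probability $1-O(N^{-1/2})$ as $N\to\infty$.
\end{corollary}
\begin{proof}
One has $\|Ff\|\leq\beta\sqrt T\|f\|_{L^1}$.
Since $y$ has bounded variation, holding its exact samples causes an error of $L^1$ norm $O(1/N)$.
Let $\mathbf 1_i$ be the indicator of the $i$th sampling interval.
The mean square norm of the filtered noise is $\sum_i\mathbb E|v_i|^2\|F\mathbf 1_i\|^2=O(1/N)$.
By Markov's inequality, \eqref{eq:noise} fails with probability $O(N^{-1/2})$.
Finally, $N^{-1/4}\leq\eps^\star$ for large $N$.
\end{proof}

\section{Optimality of the excitation and accuracy requirements}\label{sec:optimal}

This section compares Algorithm~\ref{alg:main} with arbitrary methods that map the data to an LTI controller.
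The first result, proved in Appendix~\ref{app:iff}, settles the case of exact data.

\begin{theorem}\label{thm:iff}
Let $w=\col(u,y)$ be a trajectory of a plant that satisfies Assumption~\ref{ass:sd}. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $u$ is fully exciting;
\item some controller stabilizes all the stabilizable and detectable plants that have $w$ as a trajectory;
\item Algorithm~\ref{alg:main}, with $\tilde w=w$ and $\eps=0$, returns such a controller.
\end{enumerate}
Furthermore, if $u$ is not exciting of order $k$ and $h\geq k$, then no controller stabilizes all the minimal, strictly proper plants of dimension $h$ that have $\col(u,0)$ as a trajectory.
\end{theorem}

By the last statement and Proposition~\ref{prop:jumps}, a piecewise constant input needs at least $m$ jumps to work for all minimal plants of a given dimension $h\geq2$ and all initial states.
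So knowing the order does not save a single jump.

For inexact data, the next proposition shows that Theorem~\ref{thm:cert} cannot be extended to plants of larger dimension.
It also shows that $\eps^\star$ in Theorem~\ref{thm:main} must depend on the plant.

\begin{proposition}\label{prop:occam}
Suppose that a plant of dimension $d$ has a trajectory that satisfies~\eqref{eq:noise} with strict inequality.
Then, for each $h>d$, no controller stabilizes all the consistent minimal plants of dimension $h$.
\end{proposition}
\begin{proof}
Fix a controller.
Append to the plant $h-d$ states with dynamics $\dot x'=x'$, decoupled from $x$, $u$, and $y$.
The new plant has the same trajectory, and its closed loop is either ill posed or has the eigenvalue $1$.
A sufficiently small perturbation of $(A,B,C)$, with $D$ fixed, preserves both consistency and the failure of stabilization.
Minimal triples are dense, and the claim follows.
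\end{proof}

A uniform error level therefore requires a quantitative form of minimality.
For $L\geq2$, let $\mP_h(L)$ be the set of the plants of dimension $h$ such that $\|A\|,\|B\|,\|C\|,\|D\|\leq L$ and
\begin{align*}
\sigma_h([\,B\;\;AB\;\cdots\;A^{h-1}B\,])&\geq L^{-h},\\
\sigma_h(\col(C,CA,\dots,CA^{h-1}))&\geq L^{-h}.
\end{align*}
These plants may be unstable, and their observability indices are not prescribed.
The following theorem is proved in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
Fix $L\geq2$ and a piecewise constant input $u^\star$, $\|u^\star\|\leq1$, whose finitely many jumps span $\R^m$.
There is $c>1$, depending only on $L$, $m$, $p$, $T$, $\beta$, and $u^\star$, such that the following holds for all $h\geq2$.
\begin{enumerate}[label=(\roman*)]
\item Let $\eps\leq c^{-h}/(2h)!$. For every plant in $\mP_h(L)$ driven by $u^\star$, every $x_0$, and every $\tilde w$ satisfying~\eqref{eq:noise}, Algorithm~\ref{alg:main} returns $\hat h=h$ and a stabilizing controller.
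\item Let $\eps\geq c^{h}/(2h)!$. There are two plants in $\mP_h(L)$ that no controller stabilizes simultaneously, and that are both consistent with the data whenever $\tilde w$ is a trajectory of the first one with $x_0=0$ and $\|u\|\leq1$.
\end{enumerate}
\end{theorem}

Thus, the threshold error level for stabilizing all the plants in $\mP_h(L)$ is $\exp(-2h\log h+O(h))$.
Algorithm~\ref{alg:main} attains it with a fixed input and without knowing $h$ or $L$.
Part~(ii) also applies to methods that choose the input online, since the output of the first plant is then an admissible measurement for both.

\section{Conclusions}\label{sec:conclusions}

Every stabilizable and detectable continuous-time LTI plant can be stabilized from a sufficiently accurate record of its response to $m$ linearly independent steps, without derivatives and without information on its order.
For exact data, full excitation is necessary and sufficient.
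For inexact data on a fixed horizon, the tolerated error decays factorially with the dimension on a class of well-conditioned plants, and no design of LTI controllers avoids this decay.
The exponential factor between the two bounds of Theorem~\ref{thm:rate} remains to be determined.
It is also open whether a tractable necessary and sufficient test exists for an individual noisy dataset, since~\eqref{eq:LMI} has only been shown to be sufficient when $\eps>0$.

\appendix

\subsection{Proof of Lemma~\ref{lem:exc}}\label{app:exc}

Let $\pi(z)=\det(zI-\bar A)=\sum_{j=0}^d\pi_jz^{d-j}$.
For $\theta=\col(\eta,b_1,\dots,b_k)$, with $\eta\in\R^d$ and $b_i\in\R^m$, define
\begin{equation}\label{eq:g}
g_\theta(z)=\pi(z)\Bigl(\eta^\top(zI-\bar A)^{-1}\bar B+\sum_{i=1}^kb_i^\top z^{k-i}\Bigr).
\end{equation}
This is a polynomial row vector of degree less than $d+k$.
Hence $g_\theta(\partial)u=\hat g^\top J_{d+k}u$ for a vector $\hat g$ with $|\hat g|=|g_\theta|$.

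Fix $a\in\R^{qk}$, and let $\theta=M_k^\top a$ and $f=W_k(a^\top\xi_k[w])$.
By~\eqref{eq:jet}, $\partial^kf=a^\top J_kw=\theta^\top\col(x,J_ku)$.
The operator $\Theta=\sum_{j=0}^d\pi_jF^j$ satisfies $\partial^d\Theta f=\pi(\partial)f$ and $\|\Theta\|\leq\sum_j|\pi_j|\leq(1+\|\bar A\|)^d$.
Since $\pi(\partial)x=\mathrm{adj}(\partial I-\bar A)\bar Bu$,
\[
\partial^{d+k}\Theta f=g_\theta(\partial)u=\partial^{d+k}\bigl(\hat g^\top\xi_{d+k}[u]\bigr).
\]
Therefore $\Theta f-\hat g^\top\xi_{d+k}[u]\in\mE_{d+k}$, and
\[
(d+k)\,\hat g^\top G_{d+k}[u]\hat g\leq\|\Theta f\|^2\leq\|\Theta\|^2k\,a^\top G_k[w]a .
\]
It follows that
\begin{equation}\label{eq:key}
(a^\top G_k[w]a)^{1/2}\geq(1+\|\bar A\|)^{-d}\,\alpha_{d+k}(u)\,|g_\theta| .
\end{equation}

If $g_\theta=0$, then the expansion of~\eqref{eq:g} at infinity shows that all the $b_i$ vanish and that $\eta$ is orthogonal to the reachable subspace of $(A,B)$.
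If $(A,B)$ is reachable, the linear map $\theta\mapsto g_\theta$ is thus injective, and~\eqref{eq:key} gives the second statement.

In general, let $a^\top G_k[w]a=0$. Then $g_\theta=0$ by~\eqref{eq:key}, and~\eqref{eq:kernel} gives
\[
0=a^\top J_kw=\eta^\top x(t)=\eta^\top\me^{At}x_0\quad\text{on }(0,T).
\]
So $\eta$ is orthogonal to the reachable subspace of $(A,[\,B\;\;x_0\,])$, and $\theta=0$.
Hence $\ker G_k[w]\subset\ker M_k^\top$, which implies~\eqref{eq:exc} for some $\kappa>0$.

\subsection{Proof of Proposition~\ref{prop:jumps}}\label{app:jumps}

If $b\neq0$ is orthogonal to all the jumps, then $b^\top\dot u=0$, and $u$ is not exciting of order $2$.
Assume now that the jumps span $\R^m$.
In this proof, $X\lesssim X'$ means that $X\leq c^kX'$ for some $c$ that depends only on $u$, $T$, and $\beta$.

Fix $a=\col(a_1,\dots,a_k)$, $a_i\in\R^m$, and let $f=W_k(a^\top\xi_k[u])=a^\top\xi_k[u]-f_0$, where $f_0\in\mE_k$.
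Between the jumps, $\partial u=u$. There, for $1\leq j\leq k$,
\[
\partial^jf=\sum_{i\leq j}a_i^\top u+\sum_{i>j}a_i^\top F^{i-j}u-\partial^jf_0 .
\]
The last two terms are continuous on $[0,T]$. So, at each jump time $\tau$,
\begin{equation}\label{eq:jump}
\partial^jf(\tau^+)-\partial^jf(\tau^-)=\sum_{i\leq j}a_i^\top\bigl(u(\tau^+)-u(\tau^-)\bigr).
\end{equation}

Let $\Delta$ be the length of the shortest of the intervals into which the jumps divide $(0,T)$.
Let $\mathcal I$ be either $(\tau-\Delta,\tau)$ or $(\tau,\tau+\Delta)$.
On $\mathcal I$, the function $\partial^kf$ is a constant $\psi$, and $\varphi(t)=\me^{\beta(t-\tau)}f(t)$ satisfies $\varphi^{(j)}=\beta^j\me^{\beta(t-\tau)}\partial^jf$.
Thus $\varphi$ is the sum of $\psi\me^{\beta(t-\tau)}$ and a polynomial of degree less than $k$.

On the left half of $\mathcal I$, the $k$th forward difference of $\varphi$ with step $\Delta/(2k)$ equals $\psi\me^{\beta(t-\tau)}(\me^{\beta\Delta/(2k)}-1)^k$.
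Its $L^2$ norm there is at most $2^k\|\varphi\|_{L^2(\mathcal I)}$.
Hence
\[
|\psi|\lesssim k^k\|f\|\lesssim k!\,\|f\| .
\]
Let $\varphi_0$ be the one-sided Taylor polynomial of $\varphi$ at $\tau$ of degree $k-1$.
On $\mathcal I$, one has $|\varphi-\varphi_0|\leq|\psi|(\beta\Delta)^k\me^{\beta\Delta}/k!\lesssim\|f\|$.
Therefore $\|\varphi_0\|_{L^2(\mathcal I)}\lesssim\|f\|$.

The shifted Legendre polynomial of degree $i$ on $[0,1]$ has norm $(2i+1)^{-1/2}$ and coefficients of modulus $\binom ij\binom{i+j}j\leq8^i$.
Expanding $\varphi_0$ in these polynomials of the variable $|t-\tau|/\Delta$ shows that its Taylor coefficients at $\tau$ are $\lesssim\|f\|$.
Together with the bound on $\psi$, this gives $|\partial^jf(\tau^\pm)|\lesssim k!\,\|f\|$ for all $j\leq k$.

Since the jumps span $\R^m$, \eqref{eq:jump} yields $|a_1+\dots+a_j|\lesssim k!\,\|f\|$ for all $j\leq k$.
So $|a|\lesssim k!\,\|f\|$, and the claim follows from $\|f\|^2=k\,a^\top G_k[u]a$.

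\subsection{Proof of Lemma~\ref{lem:feas}}\label{app:feas}

It is first shown that $\hat h=h$.
Let $k\leq n$, and let $j=mk+k$ if $k<n$ and $j=mn+h$ if $k=n$.
By (a), (b), and~\eqref{eq:pert}, each $a$ in the span of the first $j$ left singular vectors of $M_k$ satisfies
\begin{equation}\label{eq:large}
(a^\top G_k[\tilde w]a)^{1/2}\geq(\mu\kappa-\eps)|a|\geq\tfrac56\mu\kappa|a| .
\end{equation}
Since $\frac56\mu\kappa>\eps$, one has $r_k\geq j$.
So $\hat h\geq k$ after each pass $k<n$, and the first loop reaches $k=n$.
With Lemma~\ref{lem:noise}, this gives $r_n=mn+h$ and $\hat h=h$.
The same lemma gives $r_k<mk+h$ for $k<\ell$, so no controller is returned before the index $\ell$.
It remains to prove that~\eqref{eq:LMI} is feasible at the index $n$.

To this end, $S$ is normalized.
Write $M_n=V\Lambda$, where $V$ has orthonormal columns, $\Lambda$ is square, and $\|\Lambda^{-1}\|\leq1/\mu$.
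By~\eqref{eq:large}, the $r_n$ largest eigenvalues of $G_n[\tilde w]$ are at least $(\frac56\mu\kappa)^2$.
Thus, if $V^\top a=0$, then by~\eqref{eq:small}
\[
(\tfrac56\mu\kappa)^2|Sa|^2\leq a^\top G_n[\tilde w]a\leq(\tfrac16\mu\kappa)^2|a|^2 .
\]
So $\|S(I-VV^\top)\|\leq\frac15$. Since $SS^\top=I$, it follows that $SVV^\top S^\top\succeq\frac{24}{25}I$.
Hence $\hat S=(SM_n)^{-1}S$ is well defined, $\hat SM_n=I$, and $\|\hat S\|^2\leq25/(24\mu^2)$.
The matrix $\hat E=E(\hat S)$ satisfies $\|\hat E\|^2\leq5\|\hat S\|^2+1\leq7/\mu^2$.
By~\eqref{eq:pert}, $G_{n+1}[\tilde w]\succeq\frac12G_{n+1}[w]-\eps^2I$.
Therefore, by (a) and~\eqref{eq:Z},
\begin{equation}\label{eq:datapart}
\hat E(G_{n+1}[\tilde w]-\eps^2I)\hat E^\top\succeq\frac{\kappa^2}2ZZ^\top-\frac{14\eps^2}{\mu^2}I .
\end{equation}

Finally, a solution is constructed.
Let $X=\col(P_0,Y_0)$, $\Gamma=[\,\Aex\;\;\Bex\,]$, and $\delta=(1+4\|X\|^2)^{-1}$.
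Given $a=\col(b,b')$ with $b\in\R^{r_n}$, let $v=Z^\top a=\Gamma^\top b+b'$. By (c),
\begin{align*}
a^\top\bigl(ZZ^\top&+\delta\mL(P_0,Y_0)\bigr)a\\
&=|v|^2+2\delta v^\top Xb-\delta\,b^\top\He(\Gamma X)b\\
&\geq\tfrac12|v|^2+(\delta-2\delta^2\|X\|^2)|b|^2\\
&\geq\tfrac\delta2\bigl(|v|^2+|b|^2\bigr)\geq\gamma^2|a|^2,
\end{align*}
where the last step uses $|a|\leq(1+\|\Gamma\|)|\col(b,v)|$.
Take $(P,Y)=\frac12\delta\kappa^2(P_0,Y_0)$.
By~\eqref{eq:datapart}, the left-hand side of~\eqref{eq:LMI}, with $\hat S$ in place of $S$, is at least $(\frac12-\frac{14}{36})\gamma^2\kappa^2I\succ0$.
By~\eqref{eq:congr}, the LMI is feasible for $S$ as well.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Connect~\eqref{eq:plant} to any controller for which the loop is well posed, and use coordinates adapted to $\mathcal N\subset\mathcal X\subset\R^d$.
The closed-loop matrix is then block triangular.
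Its diagonal blocks are the restriction of $A$ to $\mathcal N$, the closed-loop matrix of the visible part, and the map induced by $A$ on $\R^d/\mathcal X$.
By Assumption~\ref{ass:sd}, some controller stabilizes~\eqref{eq:plant}.
Hence the first and the last block are Hurwitz, and the visible part is stabilizable.
Moreover, a controller stabilizes~\eqref{eq:plant} if and only if it stabilizes the visible part.
So the plant may be replaced with its visible part.

If $h=0$, then $\hat h=0$ for every $\eps$ by Theorem~\ref{thm:cert}, and $u=0$ is stabilizing.
If $h\geq1$, apply Lemma~\ref{lem:feas} with $n=\ell$.
Condition (a) holds for some $\kappa>0$ by Lemma~\ref{lem:exc} and~\eqref{eq:mono}.
Condition (b) holds for some $\mu>0$ by~\eqref{eq:M}, since $\rank(O_k)\geq k$ for $k<\ell$ and $\rank(O_\ell)=h$.
Condition (c) can be met because $(\Aex,\Bex)$ is stabilizable.
Let $\eps^\star=\gamma\mu\kappa/6$.
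For $\eps\leq\eps^\star$, the algorithm finds $\hat h=h$ and returns a controller at the index $\ell$.
This controller has order $m\ell$, and it is stabilizing by Theorem~\ref{thm:cert}.

If $(A,B)$ is reachable, the visible part is reachable and does not depend on $x_0$.
Then $\gamma$ and $\mu$ depend only on the plant and on $\beta$.
By Lemma~\ref{lem:exc} and~\eqref{eq:mono}, one can take $\kappa=\alpha_{h+\ell+1}(u)\min_{k\leq\ell+1}\rho_k$.
This proves~(i).

For (ii), use~\eqref{eq:congr} to assume $SM_\ell=I$.
In closed loop, $\xex$ is a linear function of $\col(x,\zeta_1,\dots,\zeta_\ell)$, and $\dot x_{\mathrm e}=\beta(\Aex+\Bex K)\xex$ by~\eqref{eq:law}.
If $\xex(0)=0$, then $x$ and $w$ vanish identically, and so do $\zeta_1=u$ and $\zeta_{i+1}=\partial\zeta_i-K_iw$.
The linear function is thus an injection between spaces of equal dimension.
Hence the closed-loop matrix is similar to $\beta(\Aex+\Bex K)$.
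If it is Hurwitz, condition (c) holds with $Y_0=KP_0$ for a suitable $P_0$.
The solution constructed in Appendix~\ref{app:feas} then satisfies $YP^{-1}=K$.

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Assume (a).
Theorem~\ref{thm:main} applies to each stabilizable and detectable plant that has the trajectory $w$, and the algorithm uses only $w$.
So (c) holds. Clearly, (c) implies (b).

Suppose now that $g(\frac{\D}{\D t})u=0$ for a polynomial row $g\neq0$ of degree less than $k$, and let $h\geq k$.
Choose $\lambda>0$ that is not an eigenvalue of $A$ and satisfies $g(\lambda)\neq0$.
Let $(A',B',C')$ be a minimal realization of the single-output transfer matrix $g(s)/(s-\lambda)^h$; its dimension is $h$.
Each of its responses $y'$ to $u$ satisfies $(\frac{\D}{\D t}-\lambda)^hy'=0$ on $(0,T)$.
By observability, its free responses fill the $h$-dimensional solution space of this equation.
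Hence $y'=0$ on $[0,T]$ for a suitable initial state.

Connect this system in parallel with~\eqref{eq:plant}, with output $y+\delta e_1y'$.
For every $\delta$, the resulting plant has the trajectory $w$.
For $\delta\neq0$, it is stabilizable and detectable by the Popov--Belevitch--Hautus test, because $A$ and $A'$ have disjoint spectra.

Fix any controller.
Whether the loop is well posed does not depend on $\delta$.
If it is, then the closed-loop matrix for $\delta=0$ is block triangular and has the eigenvalue $\lambda>0$.
By continuity, it is not Hurwitz for small $\delta\neq0$.
So (b) fails, which proves that (b) implies (a).

The last statement follows from the same construction with $d=0$ and $D=0$, since $(A',B',\delta e_1C')$ is minimal for $\delta\neq0$.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In this proof, $X\lesssim X'$ means that $X\leq c^hX'$ for some $c$ that depends only on $L$, $m$, $p$, $T$, $\beta$, and $u^\star$.

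\emph{Part (i).}
By Lemma~\ref{lem:feas} with $n=h$ and by Theorem~\ref{thm:cert}, it suffices to satisfy (a)--(c) with $\kappa\gtrsim1/(2h)!$, $\mu\gtrsim1$, and $\gamma\gtrsim1$.
The norms of $\bar A$, $\bar B$, $\Aex$, and $\Bex$ are bounded independently of $h$.
Expanding $A^j=\beta^j(\bar A-I)^j$ in the definition of $\mP_h(L)$ gives
\begin{equation}\label{eq:cond}
\sigma_h(O_h)\gtrsim1,\qquad\sigma_h([\,\bar B\;\cdots\;\bar A^{h-1}\bar B\,])\gtrsim1 .
\end{equation}

The following estimate is used twice.
Let $H$ be $\bar A$ or $I+\Aex$, let $g$ be a polynomial row of degree at most $(m+1)h$, and let $\sum_j\omega_jz^j$ be the expansion of $g(z)/\det(zI-H)$ at infinity. Then
\begin{equation}\label{eq:cauchy}
|\omega_j|\lesssim|g|\qquad\text{for }|j|\leq2h .
\end{equation}
This is Cauchy's estimate on the circle $|z|=\|H\|+1$, where $|\det(zI-H)|\geq1$ and $|g(z)|\lesssim|g|$.

Consider first $\kappa$, and let $k\leq h+1$.
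By~\eqref{eq:g} and~\eqref{eq:cauchy}, $|b_i|\lesssim|g_\theta|$ for all $i$, and $|\eta^\top\bar A^j\bar B|\lesssim|g_\theta|$ for $j<h$.
So $|\theta|\lesssim|g_\theta|$ by~\eqref{eq:cond}.
By \eqref{eq:key}, \eqref{eq:mono}, and Proposition~\ref{prop:jumps}, condition (a) holds with $\kappa\gtrsim\alpha_{2h+1}(u^\star)\gtrsim1/(2h)!$.

Consider next $\mu$, and let $k\leq h$.
By Schur's theorem, $\bar A$ has an invariant subspace $\mathcal S\subset\mathbb C^h$ of dimension $k$.
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\bar A$ on $\mathcal S$.
By Newton's interpolation formula, the remainder of $z^j$ modulo $\prod_{i=1}^k(z-\lambda_i)$ is
\[
\sum_{i=0}^{\min\{j,k-1\}}\vartheta_{j,i}\,(z-\lambda_1)\cdots(z-\lambda_i),
\]
where $\vartheta_{j,i}$ is the sum of the $\binom ji$ monomials of degree $j-i$ in $\lambda_1,\dots,\lambda_{i+1}$.
The moduli of the coefficients of this remainder add up to at most $(1+2\|\bar A\|)^j$.
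By the Cayley--Hamilton theorem on $\mathcal S$,
\[
|C\bar A^jx|\leq(1+2\|\bar A\|)^j|O_kx|\qquad\text{for all }x\in\mathcal S .
\]
Hence $|x|\lesssim|O_hx|\lesssim|O_kx|$ on $\mathcal S$, and so $\sigma_k(O_k)\gtrsim1$.
By~\eqref{eq:M},
\[
\sigma_{mk+k}(M_k)\geq\frac{\min\{1,\sigma_k(O_k)\}}{1+\|\mT_k\|}\gtrsim1,
\]
which is condition (b) with $\mu\gtrsim1$.

Consider finally $\gamma$.
Following Bass's method~\cite{armstrong}, let $\varrho=\|\Aex\|+1$ and
\[
Q=\int_0^\infty\me^{-(\varrho I+\Aex)t}\Bex\Bex^\top\me^{-(\varrho I+\Aex)^\top t}\,\D t .
\]
Then $\|Q\|\leq1$ and $\He((\varrho I+\Aex)Q)=\Bex\Bex^\top$.
Fix a real vector $b$.
The Cauchy--Schwarz inequality for the Laplace transform gives
\[
|b^\top((s+\varrho)I+\Aex)^{-1}\Bex|^2\leq b^\top Qb\qquad\text{if }\mathrm{Re}(s)\geq1 .
\]
Let $H=I+\Aex$ and $z=1-\varrho-s$.
It follows that the polynomial $g(z)=\det(zI-H)\,b^\top(zI-H)^{-1}\Bex$ satisfies $|g(z)|\lesssim(b^\top Qb)^{1/2}$ on the circle $|z+\varrho+1|=1$.
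Cauchy's estimate on this circle and the binomial theorem give $|g|\lesssim(b^\top Qb)^{1/2}$.
By~\eqref{eq:cauchy}, $|b^\top H^j\Bex|\lesssim(b^\top Qb)^{1/2}$ for $j<2h$.
By~\eqref{eq:reach} and~\eqref{eq:cond}, $|b|\lesssim(b^\top Qb)^{1/2}$, that is, $\lambda_{\min}(Q)\gtrsim1$.
Now let
\[
P_0=Q/\lambda_{\min}(Q),\qquad Y_0=-\Bex^\top/(2\lambda_{\min}(Q)).
\]
Then $\He(\Aex P_0+\Bex Y_0)=-2\varrho P_0\preceq-I$ and $\|\col(P_0,Y_0)\|\lesssim1$.
So condition (c) holds with $\gamma\gtrsim1$.

\emph{Part (ii).}
Let $A_+\in\R^{h\times h}$ have ones on the first superdiagonal and on the first subdiagonal, and zeros elsewhere.
Let $A_-$ be obtained from $A_+$ by changing the $(h,h-1)$ entry to $-1$.
Let $B\in\R^{h\times m}$ and $C\in\R^{p\times h}$ have a one in position $(1,1)$ and zeros elsewhere, and let $D=0$.
All these matrices have norm at most $2$.

Define $U_0=1$, $U_1=s$, and $U_{j+1}=sU_j-U_{j-1}$.
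The moduli of the coefficients of $U_j$ add up to at most $2^j$.
For $j<h$, the vectors $U_j(A_\pm)e_1$ and $U_j(A_\pm^\top)e_1$ equal $e_{j+1}$ up to sign.
Hence the reachability matrices of $(A_\pm,e_1)$ and $(A_\pm^\top,e_1)$ have inverses of Frobenius norm at most $2^h$.
Both plants therefore belong to $\mP_h(2)\subset\mP_h(L)$.

Connect the same controller to the two plants.
Since $h\geq2$, the last row of $B$ is zero.
So the two closed-loop matrices differ only in the sign of their $h$th row, and their determinants are opposite.
Real Hurwitz matrices of the same size have nonzero determinants of the same sign.
Thus no controller stabilizes both plants.

The $(1,1)$ entry of $A_\pm^j$ is a sum over the closed walks of length $j$ from the first vertex of a path with $h$ vertices.
For $j<2h-2$, no such walk visits the last vertex, so $CA_+^jB=CA_-^jB$.
Let $y_\pm$ be the two responses to an input with $\|u\|\leq1$ from $x_0=0$.
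By Young's inequality,
\begin{align*}
\|y_+-y_-\|&\leq\int_0^T\sum_{j\geq2h-2}\frac{2^{j+1}t^j}{j!}\,\D t\\
&\leq\frac{\me^{2T}(2T)^{2h-1}}{(2h-1)!}\lesssim\frac1{(2h)!}.
\end{align*}
Since $\|F\|\leq1$, both plants are consistent with $\tilde w=\col(u,y_+)$ if $\eps\geq c^h/(2h)!$ and $c$ is large enough.

\end{document}
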